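# Disturbance Rejection Barrier Functions for Linear Systems with Affine Constraints: An Exact Existence Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reciprocal-compensated control barrier functions enforce safety without a bound on the disturbance, but they provide only a sufficient condition. This paper determines when such a guarantee is possible for stabilizable linear systems with measured state and finitely many affine state and input constraints that hold strictly at the origin. No relative-degree, matching, invertibility or minimum-phase assumption is made. Exactly one of two cases occurs. In the first, one smooth static feedback gives safety and input-to-state stability under all bounded disturbances, on the whole interior of the region where the undisturbed system has a bounded safe trajectory. In the second, from every initial state, disturbances of some finite size force a violation or an unbounded state, even if the controller knows that size and measures the disturbance. An algebraic test, decidable for rational data, separates the two cases. A second test characterizes safety when boundedness is not required.

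## I. Introduction

Control barrier functions (CBFs) convert safety constraints into inequalities on the input [1], [2]. Under disturbances, robust CBFs use a known bound [3], whereas input-to-state safe designs enlarge the safe set by an amount that depends on the disturbance [4], [5]. Wang, Xiao and Zhang [6] introduced disturbance rejection CBFs (DRCBFs) for unmatched, non-differentiable disturbances. Their reciprocal-compensated version enforces one constraint of a nonlinear system exactly, without knowing a bound. Funnel control gives related guarantees under assumptions on the relative degree and the internal dynamics [7].

These results do not say which safety problems can be solved without a bound. If a construction fails, the cause may be the construction, the missing bound, or the plant. Nor is it clear how much of the operating region must be given up. With several constraints or a stability requirement, both questions are difficult even for linear plants.

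Partial answers come from several directions. Safety filters can destabilize internal dynamics [8], notably in the presence of positive real zeros [9]. The stabilizing linear gains that satisfy given high-order CBF inequalities are characterized in [10]. Spectral conditions that rule out robust control under compact constraints appear in [11]. Almost disturbance decoupling [12], [13] treats arbitrarily strong *two-sided* attenuation, and [14] develops stabilization under constraints according to their invertibility and zero structure. For conic constraints without disturbances, the special role of real eigenvalues goes back to [15], [16]. To our knowledge, no exact condition is available for arbitrarily large disturbances and a general family of one-sided constraints.

This paper gives such a condition for stabilizable linear systems with affine constraints that hold strictly at the origin. The contributions are as follows.

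1. We define an *obstruction*, a pair of exponential-polynomial solutions of the adjoint equations. Safe, bounded operation is possible for every known disturbance bound if and only if no obstruction exists (Theorem 1).
2. In that case the bound need not be known. One smooth feedback, certified by one strictly convex reciprocal barrier, works for all bounded disturbances on the largest open set possible for the *undisturbed* system (Theorem 2, the main result).
3. The test is decidable for rational data (Theorem 3). For one nontrivial constraint, it is passed for every disturbance matrix exactly when the plant has no real nonnegative zero (Corollary 1). Complex unstable zeros are allowed.
4. If boundedness is not required, safety is characterized by linear inequalities at large real frequencies (Theorem 4).

One step, Lemma 5, replaces nonnegative solutions of linear equations by exponential polynomials. Discrete-time counterparts appear in recent work on loop termination [17]–[19], and we do not claim that principle as new. The continuous-time statement needed here is proved in full. Unlike [6], this paper does not treat general nonlinear plants.

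***Notations:*** Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. Signal norms are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. We write $r^\pm=\max\{\pm r,0\}$, and $\lambda_J$ is the subvector indexed by $J$. "Eventually" means for all large $t$. The support function of a compact set $X$ is $h_X(p)=\max_{x\in X}p^\top x$. Finally, $\partial=-d/dt$ and $\hat f(s)=\int_0^\infty e^{st}f(t)\,dt$.

## II. Preliminaries and problem formulation

### A. Modes and Parametric Inequalities

A *mode of rate* $s\in\mathbb C$ of a differential system is a solution equal to $e^{-st}$ times a vector polynomial. Its degree is that of the polynomial. The mode is *real* if $s$ and the polynomial are real. The first lemma is a form of the elimination theorem [20].

**Lemma 1.** Split the unknowns of a real, homogeneous, constant-coefficient linear differential system into $w$ and $w'$. There is a real polynomial matrix $M$, possibly zero, such that every smooth solution satisfies $M(\partial)w=0$, and every mode of this equation extends to a mode of the system with the same rate. Real modes have real extensions.

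*Proof.* Write the system as $R_1(\partial)w=R_2(\partial)w'$ and bring $R_2$ to Smith form by unimodular transformations. The zero rows define $M$. Each other row asks us to invert a nonzero scalar differential operator. Such an operator maps $e^{-st}\mathbb C[t]$ onto itself, and likewise in the real case. ∎

Suppose $f$ is a rational vector with principal part $\sum_l c_l\varepsilon^{-l-1}$ at $0$, and $M(s-\varepsilon)f(\varepsilon)$ has no pole at $0$. Then
$$w(t)=\operatorname*{Res}_{\varepsilon=0}e^{-(s-\varepsilon)t}f(\varepsilon)=e^{-st}\sum_l c_l\frac{t^l}{l!}\tag{1}$$
solves $M(\partial)w=0$. If $s$ is real and $f_j(\varepsilon)\ge0$ for small $\varepsilon>0$, then $w_j$ is eventually nonnegative.

**Lemma 2.** Consider finitely many weak linear inequalities whose coefficients are real rational functions of $\varepsilon$. If they are solvable along a sequence $\varepsilon\downarrow0$, then they have a rational solution, given by Cramer's rule, for all small $\varepsilon>0$. If a given unknown can be made to tend to $+\infty$ along the sequence, then it has a pole at $0$ in some rational solution.

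*Proof.* A minimal face of a nonempty polyhedron contains a point obtained by solving a nonsingular square subsystem and setting the other unknowns to zero. This gives finitely many rational candidates. One of them is feasible along a subsequence, and hence for all small $\varepsilon>0$.

For the last claim, let $f_j$ be the unknown. At each $\varepsilon$ of the sequence, either $f_j\ge1/\varepsilon$ can be added to the system, or the maximum of $f_j$ is finite and is attained at a candidate. One of the finitely many candidates of the two systems is therefore feasible with $f_j$ unbounded. ∎

The next lemma is a variant of Landau's theorem on transforms of nonnegative functions [21].

**Lemma 3.** Let finitely many functions $f_j\ge0$ be integrable on $[0,\infty)$, and suppose
$$\sum_j\chi_j(r)\hat f_j(r)=\pi(r),\qquad r<0,$$
where $\chi_j,\pi$ are real polynomials and $\chi_j(r)>0$ for small $r>0$. Then all $\hat f_j(r)$ are finite for some $r>0$.

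*Proof.* Write $\chi_j(r)=r^{n_j}\sum_h c_{jh}r^h$ with $c_{j0}>0$. Put $\mu_{j,l}=\int_0^\infty t^lf_j\,dt/l!$ for $l\ge0$, $\mu_{j,l}=0$ for $l<0$, and $S_N=\sum_j\mu_{j,N-n_j}$.

Assume that $S_0,\dots,S_{N-1}$ are finite. For $l=N-n_j\ge0$ write
$$\hat f_j(r)=\sum_{h<l}\mu_{j,h}r^h+r^lR_j(r).$$
The integral form of Taylor's remainder and monotone convergence give $R_j(r)\uparrow\mu_{j,l}\in[0,\infty]$ as $r\uparrow0$. The same fact at order $l-1$, or integrability if $l=0$, gives $rR_j(r)\to0$. Dividing the assumed identity by $r^N$ yields
$$\sum_{n_j\le N}(c_{j0}+O(r))R_j(r)+O(r)=r^{-N}\Big[\pi(r)-\sum_{n_j\le N}\chi_j(r)\sum_{h<N-n_j}\mu_{j,h}r^h\Big].$$
The left side is $o(1/|r|)$, so the rational right side has no pole at $0$. In the limit,
$$\sum_jc_{j0}\mu_{j,N-n_j}=\pi_N-\sum_j\sum_{h\ge1}c_{jh}\mu_{j,N-n_j-h},$$
where $\pi_N$ is the coefficient of $r^N$ in $\pi$. Thus $S_N\le c(1+S_0+\dots+S_{N-1})$ with $c$ independent of $N$. By induction $S_N\le(1+c)^{N+1}$, so $\hat f_j(r)=\sum_l\mu_{j,l}r^l$ is finite for small $r>0$. ∎

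### B. Problem Formulation

Consider
$$\dot x=Ax+Bu+Ed,\qquad z=Cx+Du,\tag{2}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $d\in\mathbb R^q$, $z\in\mathbb R^k$, and $(A,B)$ is stabilizable. Disturbances are measurable and bounded. Inputs are measurable and locally bounded. A trajectory is *safe* if, almost everywhere,
$$b(x,u):=\mathbf 1+Cx+Du\ge0.\tag{3}$$
After scaling, any finite family of affine constraints that hold strictly at the origin has this form.

The substitution $u\mapsto Kx+u$ replaces $(A,C)$ by $(A+BK,C+DK)$ and changes none of the statements below. **In all proofs we therefore take $A$ to be Hurwitz.**

Let $\mathcal R_0$ be the set of states from which (2) with $d=0$ has a safe trajectory with bounded $x$ and $u$. It is a convex neighborhood of $0$. Let $\mathcal R=\operatorname{Int}\mathcal R_0$.

**Problem 1.** Find an open set $\Omega\ni0$ and a locally Lipschitz feedback on $\Omega$ such that, for every $x(0)\in\Omega$ and every bounded $d$, the trajectory stays in $\Omega$, is safe, and has bounded $x$ and $u$. For $d=0$ the origin must be asymptotically stable.

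Necessarily $\Omega\subseteq\mathcal R$. For the negative results we allow a much larger class of controllers.

**Definition 1.** For a fixed initial state, a *causal controller* is a map $d\mapsto u$ under which disturbances that agree on $[0,t]$ produce inputs that agree on $[0,t]$.

This includes well-posed dynamic, adaptive and observer-based controllers, as well as those that measure $d$.

## III. Knowledge-based disturbance rejection

In this section the controller may depend on a bound $\|d\|_\infty\le\mathcal D$.

### A. Motivating Example

After drag compensation, the cruise control model of [6] has the error dynamics
$$\dot x_1=-x_2+d_1,\qquad \dot x_2=u+d_2,\tag{4}$$
where $x_1$ is the gap error and $x_2$ the speed error. Impose a minimum gap $x_1\ge-1$ and a speed limit $x_2\le1$. Every safe trajectory satisfies $\dot x_1\ge d_1-1$, so $d_1=2$ makes the state unbounded under any safe controller.

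This argument combines the dynamics with a nonnegative multiple of a constraint. We show that a suitable time-varying version of it accounts for every failure.

### B. Obstructions

The adjoint system is
$$\dot p=-A^\top p-C^\top\lambda,\qquad B^\top p+D^\top\lambda=0,\qquad y=E^\top p.\tag{5}$$
Along solutions of (2) and (5),
$$\frac{d}{dt}(p^\top x)=-\lambda^\top z+y^\top d.\tag{6}$$
When $A$ is Hurwitz, every bounded solution of (5) on $[0,\infty)$ satisfies
$$p(t)=\int_t^\infty e^{A^\top(\tau-t)}C^\top\lambda(\tau)\,d\tau.\tag{7}$$
The modes of rate $s$ and degree zero correspond to the left null vectors of the system matrix $\begin{pmatrix}A-sI&B\\ C&D\end{pmatrix}$.

**Definition 2.** An *envelope* is a real solution $(\bar p,\bar\lambda)$ of (5), with $\bar\lambda$ eventually nonnegative, that is either *constant* or *decaying*. Here decaying means a finite sum of real modes with positive rates. An *obstruction* consists of an envelope and a bounded mode $(p,\lambda)$ of (5) such that
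$$y\not\equiv0,\qquad \lambda_i(t)=O(\bar\lambda_i(t))\ \text{ as }t\to\infty,\quad i=1,\dots,k.$$

**Lemma 4.** Suppose an obstruction exists. For every $x(0)$ there is $\mathcal D$ such that, for every causal controller, some disturbance with $\|d\|_\infty\le\mathcal D$ makes the trajectory unsafe or the state unbounded.

*Proof.* Shift time and scale the mode so that $|\lambda_i(t)|\le\bar\lambda_i(t)$ for all $t\ge0$. Replace the mode by its real or imaginary part, keeping $y\not\equiv0$.

Given a real solution $(p^*,\lambda^*)$ with $\lambda^*\ge0$, apply $d=-\mathcal Dy^*/\|y^*\|$, with $d=0$ where $y^*=0$. By (6), a safe trajectory satisfies
$$p^*(T)^\top x(T)-p^*(0)^\top x(0)\le\int_0^T\big(\mathbf 1^\top\lambda^*-\mathcal D\|y^*\|\big)\,dt.\tag{8}$$

*Case 1: the envelope decays.* One of $(\bar p,\bar\lambda)\pm(p,\lambda)$ has $y^*\not\equiv0$, and it decays exponentially by (7). If $x$ is bounded, (8) gives $\mathcal D\|y^*\|_1\le\int_0^\infty\mathbf 1^\top\lambda^*dt+p^*(0)^\top x(0)$. This fails for large $\mathcal D$.

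*Case 2: the envelope is constant, and either $\bar y\ne0$ or the rate of the mode has zero real part.* Use the envelope if $\bar y\neq0$, and its sum with the mode otherwise. Then $y^*$ is periodic and not identically zero, and $(p^*,\lambda^*)$ is bounded. For large $\mathcal D$ the right side of (8) tends to $-\infty$, so $x$ is unbounded.

*Case 3: the envelope is constant, $\bar y=0$, and the mode decays.* Restart the mode periodically with signs $\theta_j=\pm1$:
$$(p^*,\lambda^*)(t)=(\bar p,\bar\lambda)+c\sum_{0\le jT_0\le t}\theta_j\,(p,\lambda)(t-jT_0).$$
Choose $T_0\ge1$ such that $\int_0^1\|y\|\,dt>\sum_{j\ge1}\int_0^1\|y(t+jT_0)\|\,dt$. Then choose $c>0$ so small that $\lambda^*\ge0$ for all signs. Uniformly in the signs, $(p^*,\lambda^*)$ is bounded and $\int_0^T\|y^*\|\,dt$ grows at least linearly.

By causality, $x(jT_0)$ depends only on the earlier signs. Choose $\theta_j$ with $\theta_jp(0)^\top x(jT_0)\le0$. All jumps of $p^{*\top}x$ are then nonpositive, so (8) still holds. Conclude as in Case 2. ∎

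### C. Control in the Absence of Obstructions

Let $I_0$ be the set of indices $i$ for which some constant envelope has $\bar\lambda_i>0$.

**Lemma 5.** Suppose there is no obstruction. A bounded real solution of (5) has $y\equiv0$ if either

(i) $\lambda$ is nonnegative and integrable, or

(ii) $\lambda_i\equiv0$ for all $i\notin I_0$.

*Proof.* Suppose a component $y_\nu$ is not identically zero. Average the forward shifts of the solution against a smooth probability density with sufficiently short support near $0$. This preserves the hypotheses and $y_\nu\not\equiv0$, and makes all derivatives bounded. Integration by parts then turns each relation $M(\partial)w=0$ into
$$M(s)\hat w(s)=\pi(s),\qquad \pi\text{ a polynomial vector}.\tag{9}$$
This holds for $\operatorname{Re}s<0$. By analytic continuation, it holds on every open left half-plane where $\hat w$ converges.

*Part (i).* Define
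$$\rho_i=\inf\{\sigma>0:\ \text{some decaying envelope has }\bar\lambda_i(t)\ge e^{-\sigma t}\text{ eventually}\}\in[0,\infty]$$
and $J(\sigma)=\{j:\rho_j\ge\sigma\}$. Sums of decaying envelopes are decaying envelopes. Hence for each $\sigma>0$ there is one, denoted $\bar\lambda^\sigma$, whose components outside $J(\sigma)$ are eventually at least $e^{-\sigma't}$ for some $\sigma'<\sigma$. Adding $\bar\lambda^\sigma$ to a mode proves the following fact.

(∗) If a real mode of rate $\sigma>0$ is eventually nonnegative on $J(\sigma)$, then its components with $\rho_j>\sigma$ vanish.

Let $M_J$ be the matrix given by Lemma 1 for $w=\lambda_J$.

*Step 1: $\hat\lambda_i(\sigma)<\infty$ whenever $\sigma<\rho_i$.* Let $a_i=\sup\{\sigma:\hat\lambda_i(\sigma)<\infty\}\ge0$. Suppose $a_i<\rho_i$ for some $i$, and let $a$ be the least such $a_i$. Then $a_j\ge a$ for all $j\in J(a)$. Put $J'=\{j:\rho_j>a\}$.

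We first show that $\hat\lambda_j(a)<\infty$ for $j\in J'$. For $a=0$ this is the hypothesis. For $a>0$, the vector $f=\hat\lambda_{J(a)}(a-\varepsilon)$ solves
$$M_{J(a)}(a-\varepsilon)f=\pi(a-\varepsilon),\qquad f\ge0.\tag{10}$$
If $\hat\lambda_j(a)=\infty$, Lemma 2 gives a rational solution of (10) in which $f_j$ has a pole. By (1) and Lemma 1, this produces a mode of rate $a$ that contradicts (∗).

For $\sigma$ slightly larger than $a$, we have $J(\sigma)=J'$ and $\rho_j>\sigma$ on $J'$. By (∗) and Lemma 1, $M_{J'}(\sigma)$ has no nonzero nonnegative null vector. Gordan's alternative then gives $v$ with $M_{J'}(\sigma)^\top v\ge\mathbf 1$. By Lemma 2, $v$ can be chosen rational in $\sigma$. Multiplying (9) by $v^\top$ and by the square of a common denominator gives
$$\sum_{j\in J'}\chi_j(s)\hat\lambda_j(s)=\tilde\pi(s),\qquad s<a,\tag{11}$$
with polynomials $\chi_j$ that are positive immediately to the right of $a$. Lemma 3, applied to $e^{at}\lambda_j$, yields $a_j>a$ for all $j\in J'$. This contradicts the choice of $a$.

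*Step 2: $\lambda_j\equiv0$ if $\rho_j=\infty$.* For large $\sigma$, the set $J(\sigma)$ consists of exactly these indices. The preceding argument, with $\varepsilon=1/\sigma$ in Lemma 2, gives an identity (11) over these indices with $\chi_j(s)>0$ for large $s$. By Step 1 it holds for all real $s$. Thus $\hat\lambda_j(s)$ grows at most polynomially as $s\to+\infty$. Since $\lambda_j\ge0$, this forces $\lambda_j\equiv0$.

*Step 3: construction of an obstruction.* Add to (5) the equations $\lambda_j=0$ for $\rho_j=\infty$, and apply Lemma 1 with $w=y_\nu$. If $M=0$, then $y_\nu=e^{-\sigma t}$ extends to a mode. For large $\sigma$ this mode vanishes on $J(\sigma)$, so it forms an obstruction with $\bar\lambda^\sigma$.

Otherwise $y_\nu$ is an exponential polynomial, and it is integrable by (7). Let $s_0$ be a pole of $\hat y_\nu$ with least real part. Put $a=\operatorname{Re}s_0>0$ and $J=J(a)$. Let $N$ be the matrix of Lemma 1 for (5) and $w=(\lambda_J,y_\nu)$, and let $\pi_1$ be the corresponding right side in (9). Consider (10) together with
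$$N(s_0-\varepsilon)\begin{pmatrix}g\\ \hat y_\nu(s_0-\varepsilon)\end{pmatrix}=\pi_1(s_0-\varepsilon),\qquad |\operatorname{Re}g_j|\le f_j,\quad|\operatorname{Im}g_j|\le f_j.$$
These are linear conditions on $(f,\operatorname{Re}g,\operatorname{Im}g)$ with coefficients rational in $\varepsilon$. By Step 1 and $\lambda\ge0$, they are satisfied by $f=\hat\lambda_J(a-\varepsilon)$ and $g=\hat\lambda_J(s_0-\varepsilon)$. Lemma 2 gives a rational solution, in which the pole order of $g_j$ is at most that of $f_j$.

By (1) and Lemma 1 we obtain two modes. The first is real, has rate $a$, and is eventually nonnegative on $J$. The second has rate $s_0$ and $y_\nu\not\equiv0$, and on $J$ it is componentwise $O$ of the first. Adding $\bar\lambda^a$ to the first gives an envelope that forms an obstruction with the second. This proves (i).

*Part (ii).* Add to (5) the equations $\lambda_i=0$ for $i\notin I_0$. Some constant envelope is positive on all of $I_0$, so every bounded mode of this system has $y\equiv0$.

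Apply Lemma 1 with $w=y_\nu$. Then $M\ne0$, since otherwise $e^{-t}$ would extend to a mode. Thus $y_\nu$ is a bounded exponential polynomial. It has no decaying term, since that term would extend as well. It therefore contains a term $ce^{-s_0t}$ with $c\ne0$ and $\operatorname{Re}s_0=0$.

The transform of (5) is
$$(A^\top-sI)\hat p+C^\top\hat\lambda=p(0),\qquad B^\top\hat p+D^\top\hat\lambda=0.\tag{12}$$
The vectors $\varepsilon(\hat p,\hat\lambda)(s_0-\varepsilon)$ are bounded as $\varepsilon\downarrow0$. By (12), any limit point defines a mode of rate $s_0$ and degree zero with $y_\nu=ce^{-s_0t}$. This is a contradiction. ∎

**Lemma 6.** Suppose there is no obstruction. For $e\in\operatorname{im}E$ and $\varepsilon>0$, there are two undisturbed trajectories from $x(0)=e$, with bounded, compactly supported inputs, whose outputs $\zeta^1,\zeta^2$ satisfy
$$\int_t^{t+1}(\zeta^1_i)^-\,d\tau\le\varepsilon\quad\text{for all }i\text{ and }t\ge0,\qquad\|\zeta^2_{I_0}\|_1\le\varepsilon.$$

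*Proof.* The outputs produced by such inputs form an affine subspace $Z$ of $L^1$. For $\lambda\in L^\infty$, define $p$ by (7). Integration by parts gives
$$\int_0^\infty\lambda^\top\zeta\,dt=p(0)^\top e+\int_0^\infty(B^\top p+D^\top\lambda)^\top u\,dt.$$
If this functional is bounded above on $Z$, then $(p,\lambda)$ solves (5) and the functional equals $p(0)^\top e$ on $Z$.

Equip $L^1$ with the norm $\|f\|_*=\sup_t\int_t^{t+1}\|f\|\,d\tau$. If $\zeta^1$ does not exist, the convex set $\{\zeta-f:\zeta\in Z,\ 0\le f\in L^1\}$ has positive distance from $0$. By the Hahn–Banach theorem, some $\|\cdot\|_*$-continuous linear functional is at most $-1$ on it. Since $\|f\|_*\le\min\{\|f\|_1,\|f\|_\infty\}$, this functional is represented by some $\lambda\in L^\infty\cap L^1$. Necessarily $\lambda\ge0$ and $p(0)^\top e\le-1$, contrary to Lemma 5(i).

If $\zeta^2$ does not exist, separate $\{\zeta_{I_0}:\zeta\in Z\}$ from $0$ in $L^1$. This gives a bounded $\lambda$ supported on $I_0$ with $p(0)^\top e\le-1$, contrary to Lemma 5(ii). ∎

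**Theorem 1.** For (2)–(3) with $(A,B)$ stabilizable, the following are equivalent.

1. There is no obstruction.
2. For all $\mathcal D,\delta>0$, some causal controller from $x(0)=0$ achieves $z\ge-\delta\mathbf 1$ whenever $\|d\|_\infty\le\mathcal D$, with $x$ and $u$ bounded uniformly over these disturbances.

*Proof.* Lemma 4 shows that 2 implies 1. For the converse, scale so that $\mathcal D=1$. Splitting $d$ into positive and negative parts, write $Ed=\sum_{j=1}^{2q}e_jd_j$, where the $e_j$ are the signed columns of $E$ and $0\le d_j\le1$. The controller is the sum of three parts.

*Late disturbances.* For each $e_j$ choose the second trajectory of Lemma 6, with input $u_j^2$ and $\varepsilon=\delta/(6q)$. Put $L=\sum_j\|\zeta^2_j\|_1$.

*A reserve.* For each $i\notin I_0$, Farkas' lemma and the definition of $I_0$ give an equilibrium with $z\ge0$ and $z_i>0$. Hence there is $(x_e,u_e)$ with $Ax_e+Bu_e=0$, $z_e\ge0$, and $z_{e,i}\ge L+\delta$ for all $i\notin I_0$.

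Under $\bar u=(1-e^{-\eta t})u_e$, the undisturbed state from $0$ differs from $(1-e^{-\eta t})x_e$ by $O(\eta)$, uniformly in $t$. For small $\eta>0$ the output therefore satisfies $\bar z\ge-(\delta/3)\mathbf 1$. Moreover, there is an integer $T\ge1$ with $\bar z_i(t)\ge L$ for $t\ge T$ and $i\notin I_0$.

*Early disturbances.* For each $e_j$ choose the first trajectory of Lemma 6, with input $u^1_j$ and $\varepsilon=\delta/(6qT)$.

Apply
$$u(t)=\bar u(t)+\sum_j\int_0^{\min\{t,T\}}u_j^1(t-\tau)d_j(\tau)\,d\tau+\sum_j\int_{\min\{t,T\}}^tu_j^2(t-\tau)d_j(\tau)\,d\tau.$$
By superposition, $x$ and $z$ are given by the same formula with the state and output kernels. All kernels are integrable, so $x$ and $u$ are uniformly bounded.

The first sum contributes at least $-\delta/3$ to each $z_i$. The second vanishes for $t\le T$. Afterwards it contributes at least $-\delta/3$ for $i\in I_0$, and at least $-L$ for $i\notin I_0$, which the reserve covers. Hence $z\ge-\delta\mathbf 1$. ∎

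## IV. Universal DRCBF

The controllers of Theorem 1 know the bound, measure the disturbance and have memory. We now remove all three requirements.

### A. Construction of the Barrier

We construct the convex conjugate of the barrier. This uses two familiar tools: support functions of invariant sets [22] and conjugate Lyapunov functions [23]. For $W:\mathbb R^n\to\mathbb R$ and $U:\mathbb R^n\to\mathbb R^m$, write
$$\Gamma_{W,U}(p)=-p^\top\big(A\nabla W(p)+BU(p)\big).$$
Let $P\succ0$ solve $AP+PA^\top=-2I$, and put $Q(p)=\sqrt{1+p^\top Pp}-1$. Then $\nabla Q$ is bounded, $\nabla^2Q\succ0$, and $\Gamma_{Q,0}(p)=\|p\|^2/\sqrt{1+p^\top Pp}$.

**Lemma 7.** Suppose there is no obstruction. For each nonempty compact $L\subset\mathcal R$ and each $l\ge1$, there are $C^\infty$ maps $W,U$ such that

(a) $\nabla^2W\succ0$, and $\nabla W(\mathbb R^n)$ lies in a compact subset of $\mathcal R$;

(b) $b(\nabla W,U)>0$;

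(c) $W(p)-h_L(p)\to\infty$ as $\|p\|\to\infty$;

(d) $\Gamma_{W,U}(p)\ge l(1+\|E^\top p\|)$ for large $\|p\|$.

*Proof.* For some $\delta\in(0,1/2)$, the set $L$ lies in the convex hull of finitely many points of $(1-2\delta)\mathcal R_0$. From each such point, take a bounded undisturbed trajectory with $z\ge-(1-2\delta)\mathbf 1$ and add the controller of Theorem 1 with $\mathcal D=l$. The resulting trajectories satisfy $b\ge\delta\mathbf 1$, and their states and inputs are uniformly bounded, say $\|u\|\le c_0$.

Let $X\supseteq L$ be the closed convex hull of all states they reach. Switching the disturbance off shows that each reached state lies in $(1-\delta)\mathcal R_0$. Thus $X$ is a compact subset of $(1-\delta)\overline{\mathcal R_0}\subset\mathcal R$.

Let $h=h_X$ be differentiable at $p$, as it is almost everywhere. Choose a reached state with $p^\top x\ge h(p)-\tau^2$. Continue for time $\tau$ with a constant admissible disturbance such that $p^\top Ed=l\|E^\top p\|$. The state stays in $X$, so the averages $\bar x,\bar u$ over this interval satisfy
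$$p^\top(A\bar x+B\bar u)+l\|E^\top p\|\le\tau,\qquad b(\bar x,\bar u)\ge\delta\mathbf 1.$$
As $\tau\downarrow0$, $\bar x$ tends to $\nabla h(p)$, the unique maximizer of $p^\top x$ on $X$. Hence some $u$ with $\|u\|\le c_0$ satisfies
$$p^\top(A\nabla h(p)+Bu)\le-l\|E^\top p\|,\qquad b(\nabla h(p),u)\ge\delta\mathbf 1.\tag{13}$$
The least-norm solution $u(p)$ of (13) is bounded and measurable.

Let $\varrho$ be a smooth, even, compactly supported probability density. Set $W=h*\varrho+\eta Q$ and $U=u*\varrho$. Since $\nabla(h*\varrho)\in X$ and $b$ is affine, (a) and (b) hold for small $\eta>0$. Jensen's inequality gives $h*\varrho\ge h\ge h_L$, which implies (c). Finally, averaging (13) at the points $p-r$ against $\varrho(r)$ gives
$$\Gamma_{W,U}(p)\ge l\|E^\top p\|-c_1+\eta\,\Gamma_{Q,0}(p)$$
for a constant $c_1$. This implies (d). ∎

**Definition 3.** A *universal DRCBF* is a $C^\infty$, strictly convex, positive definite function $V:\mathcal R\to\mathbb R$ with compact sublevel sets, for which there are a $C^\infty$ feedback $\kappa:\mathcal R\to\mathbb R^m$ with $\kappa(0)=0$ and class $\mathcal K_\infty$ functions $\alpha,\gamma$ such that
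$$b(x,\kappa(x))>0,\qquad \nabla V(x)^\top\big(Ax+B\kappa(x)+Ed\big)\le-\alpha(V(x))+\gamma(\|d\|)\tag{14}$$
for all $x\in\mathcal R$ and $d\in\mathbb R^q$.

Such a $V$ tends to infinity at the boundary of $\mathcal R$. It is both a reciprocal barrier and an input-to-state stability Lyapunov function [24] on $\mathcal R$.

**Theorem 2.** For (2)–(3) with $(A,B)$ stabilizable, the following are equivalent.

1. There is no obstruction.
2. A universal DRCBF exists.
3. Problem 1 is solvable with $\Omega=\mathcal R$ and a $C^\infty$ feedback.
4. Problem 1 is solvable.
5. There is an initial state from which, for each $\mathcal D$, some causal controller gives a safe trajectory with bounded state whenever $\|d\|_\infty\le\mathcal D$.

*Proof.* Under (14),
$$V(x(t))\le\max\{V(x(0)),\ \alpha^{-1}(\gamma(\|d\|_\infty))\},$$
and $V(x(t))$ decreases to $0$ if $d=0$. The state stays in a compact subset of $\mathcal R$, so 2 implies 3. Clearly 3 implies 4 and 4 implies 5. Lemma 4 shows that 5 implies 1. It remains to prove that 1 implies 2.

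*Step 1: a sequence of pairs.* Take $W_0=\eta Q$ and $U_0=0$, with $\eta>0$ small enough for (a) and (b). Choose compact sets $L_l\subset\mathcal R$ whose interiors cover $\mathcal R$, and pairs $(W_l,U_l)$ from Lemma 7 for $(L_l,l)$. By (a), we can do this inductively so that $L_l\supseteq\nabla W_{l-1}(\mathbb R^n)$. Then $W_{l-1}\le W_{l-1}(0)+h_{L_l}$, so (c) gives $W_l-W_{l-1}\to\infty$ as $\|p\|\to\infty$.

Subtracting constants from the $W_l$ preserves (a)–(d). Alternately choosing a large radius $r_l$ and lowering $W_l$, we obtain $0<r_1<r_2<\cdots\to\infty$ such that, for $l\ge1$:

- (d) holds for $(W_l,U_l)$ on $\|p\|\ge r_l$, and $W_l(0)\le-l$;
- $W_l-W_{l-1}<-1$ on $\|p\|=r_l$;
- $W_l-W_{l-1}>1$ on $\|p\|\ge r_{l+1}$.

*Step 2: gluing.* Let $\phi$ be smooth and convex with $\phi(r)=r^+$ for $|r|\ge1$. Then $\phi(r)\ge r^+$ and $0\le\phi'\le1$. On $\|p\|\le r_1$ put $(W,U)=(W_0,U_0)$. On the shell $r_l\le\|p\|\le r_{l+1}$ put
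$$W=W_{l-1}+\phi(W_l-W_{l-1}),\qquad U=(1-\theta)U_{l-1}+\theta U_l,\qquad\theta=\phi'(W_l-W_{l-1}).$$
The definitions agree near each separating sphere, so $W$ and $U$ are smooth. On the shell,
$$\nabla W=(1-\theta)\nabla W_{l-1}+\theta\nabla W_l,\qquad\nabla^2W\succeq(1-\theta)\nabla^2W_{l-1}+\theta\nabla^2W_l\succ0.$$
Consequently $\nabla W\in\mathcal R$ and $b(\nabla W,U)>0$. The function $\Gamma=\Gamma_{W,U}$ is the same convex combination of $\Gamma_{W_{l-1},U_{l-1}}$ and $\Gamma_{W_l,U_l}$. Therefore
$$\Gamma(p)>0\ \text{ for }p\ne0,\qquad\frac{\Gamma(p)}{1+\|E^\top p\|}\to\infty\ \text{ as }\|p\|\to\infty.\tag{15}$$

*Step 3: the domain.* The choice of radii and $\phi(r)\ge r^+$ give $W\ge W_l$ on $\|p\|\ge r_l$. If $x\in\operatorname{Int}L_l$, then (c) shows that $W(p)-p^\top x$ is coercive, so $x=\nabla W(p)$ at its minimizer. Thus $\nabla W$ is a diffeomorphism from $\mathbb R^n$ onto $\mathcal R$. For $x=\nabla W(p)$ define
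$$V(x)=p^\top x-W(p),\qquad\kappa(x)=U(p).$$
Then $\nabla V(x)=p$ and $\nabla^2V\succ0$. Also $V$, $\nabla V$ and $\kappa$ vanish at $0$.

Convexity gives $p^\top\nabla W_j-W_j\ge-W_j(0)$ and $\phi(r)-r\phi'(r)\le\phi(0)$. Hence $V\ge l-1-\phi(0)$ when $p$ is in the $l$th shell. The sublevel sets of $V$ are therefore compact.

*Step 4: dissipation.* The derivative in (14) equals $-\Gamma(p)+p^\top Ed$. Define
$$\gamma(r)=r+\sup_p\{r\|E^\top p\|-\Gamma(p)/2\}.$$
By (15), $\gamma$ is finite, convex, increasing and zero at $0$, so $\gamma\in\mathcal K_\infty$. As functions of $p$, both $\Gamma$ and $V$ are continuous, positive definite and radially unbounded. Thus $\Gamma/2\ge\alpha(V)$ for some $\alpha\in\mathcal K_\infty$, and (14) follows. ∎

### B. Optimal Control with the Universal DRCBF

A desired input $u_{\rm des}$ can be filtered through the quadratic program
$$\min_u\ \|u-u_{\rm des}\|^2\quad\text{s.t.}\quad b(x,u)\ge0,\qquad\nabla V(x)^\top B\,(u-\kappa(x))\le0.$$
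It needs no slack variable, since $u=\kappa(x)$ is feasible at every $x\in\mathcal R$. Every trajectory whose input meets these constraints is safe and satisfies $\dot V\le-\alpha(V)+\gamma(\|d\|)$.

**Remark 1.** The constructed $\kappa$ vanishes near the origin. In the original input coordinates, the feedback can therefore agree locally with any prescribed stabilizing gain $K$. Since (14) is pointwise in $d$, it also covers perturbations $E\Delta(t,x)$ with $\Delta$ bounded on $[0,\infty)\times\mathcal R$ by an unknown constant.

## V. Algebraic tests

### A. Deciding Whether an Obstruction Exists

**Theorem 3.** Let $(A,B)$ be stabilizable. If an obstruction exists, then there is one whose envelope is constant or a sum of at most $k$ modes, and in which all modes have degree at most $3n$. Consequently, solvability of Problem 1 is decidable for rational $A,B,C,D,E$.

*Proof.* Let $s_0$ be the rate of the mode in an obstruction, and put $a=\operatorname{Re}s_0$. If $a=0$, then the mode has degree zero and the envelope is constant by (7). So let $a>0$.

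A constant envelope is left unchanged. For a decaying envelope, group its terms by rate. Let $\sigma_i$ be the smallest rate occurring in $\bar\lambda_i$, with $\sigma_i=\infty$ if $\bar\lambda_i\equiv0$. Keep only the terms whose rate is one of the $\sigma_i$; there are at most $k$. For small $\varepsilon$, the transform at $\sigma-\varepsilon$ of the term of rate $\sigma$ satisfies (12). For some $c>0$, its $\lambda$-part $f^\sigma$ satisfies
$$f^\sigma_i\ge c/\varepsilon\ \text{ if }\sigma_i=\sigma,\qquad f^\sigma_i=0\ \text{ if }\sigma_i>\sigma.$$
The transform of the mode at $s_0-\varepsilon$ satisfies (12) and, for suitable $\nu$, $\theta\in\mathbb C$ and $c'>0$:

- $\operatorname{Re}\big(\theta\,(E^\top\hat p)_\nu\big)\ge1/\varepsilon$;
- $\hat\lambda_i=0$ wherever $\lambda_i\equiv0$;
- $|\operatorname{Re}\hat\lambda_i|,\,|\operatorname{Im}\hat\lambda_i|\le c'f_i^a$ if the envelope decays and $\sigma_i=a$.

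Regard the transforms as unknowns, and keep all constants and initial values fixed. The conditions split into independent systems, since the mode is coupled only to the term of rate $a$. In each system, at most $3n$ real equations have coefficients that depend on $\varepsilon$, and the dependence is affine. The right sides are $O(1/\varepsilon)$.

The Cramer solutions of Lemma 2 therefore have poles of order at most $3n+1$. By (1), they give modes of degree at most $3n$. The listed conditions ensure that these form an obstruction.

With these bounds, (5) is a finite set of polynomial equations in the rates and coefficients. The other conditions of Definition 2 are comparisons of rates, degrees and signs of leading coefficients. Existence of an obstruction is thus a first-order sentence over the reals, which is decidable by Tarski's theorem [25]. ∎

**Corollary 1.** Let $(A,B)$ be stabilizable, and suppose $Cx+Du>0$ for some $(x,u)$. Problem 1 is solvable for every $E$ if and only if, for each real $\sigma\ge0$, there is $(x,u)$ with
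$$Ax+Bu=\sigma x,\qquad Cx+Du>0.\tag{16}$$
For $k=1$, this says that the system matrix has full row rank on $[0,\infty)$, that is, the plant has no real nonnegative zero.

*Proof.* By Farkas' lemma, (16) fails exactly when there is a real mode of rate $\sigma$ and degree zero with $0\ne\lambda\ge0$. The hypothesis on $(C,D)$ forces $p\ne0$. For $E=I$, this mode is an obstruction with itself as envelope.

Conversely, the envelope of an obstruction is nonzero by (7). The highest coefficient of its slowest term defines a mode of degree zero with $\lambda\ge0$. Again by (7), $\lambda\ne0$, so (16) fails at its rate. For $k=1$, the sign of a left null vector can always be chosen so that $\lambda\ge0$. ∎

### B. Safety Without Boundedness

**Theorem 4.** Let $(A,B)$ be stabilizable, and consider the following condition: for all sufficiently large real $s$ and all $d\in\mathbb R^q$, there is $(x,u)$ with
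$$sx=Ax+Bu+Ed,\qquad Cx+Du\ge0.\tag{17}$$
If it holds, then from each $x(0)\in\mathcal R$ one causal controller ensures safety for all bounded disturbances, possibly with unbounded state. If it fails, then for every $x(0)$ and $T>0$ there is a bounded disturbance under which no input is safe on $[0,T]$.

*Proof.* This proof uses the ordinary Laplace transform. Let $G=C(sI-A)^{-1}B+D$ and $H=C(sI-A)^{-1}E$, so that (17) reads $Gu+Hd\ge0$.

Given finitely many real rational functions $r$, let $\pi$ be a monic common denominator and put $\psi=\pi(s)/(s-\omega)^N$. For large $N$, each $r\psi$ is strictly proper. If $r(s)>0$ for large $s$, then the Taylor coefficients of $r\pi$ at a large $\omega$ are nonnegative. The impulse response of $r\psi$ is then $e^{\omega t}$ times a nonzero polynomial with nonnegative coefficients.

Suppose the condition fails. Along a sequence $s\to\infty$, Farkas' lemma gives $\lambda\ge0$ with $\lambda^\top G=0$ and $\lambda^\top Hd^0\le-1$ for a fixed signed unit vector $d^0$. By Lemma 2, $\lambda$ can be taken rational. For a suitable $\psi$, the impulse response $\ell$ of $\lambda\psi$ is nonnegative. Every input gives
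$$\ell^\top*z=\ell^\top*(Ce^{At}x(0))+g^\top*d,$$
where $g$ is the impulse response of $\psi H^\top\lambda$, a nonzero analytic function. Safety on $[0,T]$ bounds the left side at time $T$ below by $-\int_0^T\mathbf 1^\top\ell\,dt$. The disturbance equal to $-c\,g(T-t)$ on $[0,T]$, and zero afterwards, violates this bound for large $c$.

Now suppose the condition holds, and let $d^1,\dots,d^{2q}$ be the signed unit vectors. By Lemma 2 there are rational $v_j$ with $r_j=Gv_j+Hd^j\ge0$ for large $s$. Put $v=\sum_jv_j$ and $r=Gv=\sum_jr_j$. Choose $\psi$ for the entries of $v$ and $r$, with $\omega>0$ to the right of all poles of the $r_j$. Let $\varphi=(1+s/L)^{-N'}$, with $N'\ge1$ so large that all $v_j\varphi$ are strictly proper.

From $x(0)=Ed^j$, the input with transform $v_j\varphi+cv\psi$ produces the undisturbed output with transform
$$Hd^j(1-\varphi)+\big(r_j\varphi+cr\psi\big).$$
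The impulse response of $\varphi$ is an approximate identity, so the first term tends to zero in $L^1$ as $L\to\infty$. Fix a large $L$. A component of the second term vanishes if that component of $r$ does. Otherwise its negative part has compact support for $c=1$ and decreases to zero almost everywhere as $c\to\infty$. The negative part of the output can therefore be made arbitrarily small in $L^1$.

Let $x(0)\in(1-\delta)\mathcal R_0$ with $\delta>0$. For each $j$ and $l\ge1$, choose such an input $u_{j,l}$ whose output has negative part of $L^1$ norm at most $\delta2^{-l}/(2q)$. Write $d=\sum_jd_jd^j$ using positive and negative parts, and put $d_{j,l}=\min\{1,(d_j-l+1)^+\}$. Then $\sum_ld_{j,l}=d_j$, and the sum is finite for bounded $d$.

From the zero state, the causal input $\sum_{j,l}u_{j,l}*d_{j,l}$ achieves $z\ge-\delta\mathbf 1$. Adding an undisturbed trajectory from $x(0)$ with $z\ge-(1-\delta)\mathbf 1$ gives safety. ∎

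## VI. Examples

**Example 1.** Consider (4) with $E=I$.

*Case 1: minimum gap, $z=x_1$.* Condition (16) holds with $x=(1,-\sigma)$ and $u=-\sigma^2$. A universal DRCBF exists on the whole half-plane $x_1>-1$.

*Case 2: minimum gap and speed limit, $z=(x_1,-x_2)$.* The constant solution $p=(-1,0)$, $\lambda=(0,1)$ gives an obstruction. However, (17) holds with $x_2=-|d_1|$. Safety can be guaranteed, but not together with a bounded gap.

*Case 3: minimum gap and braking limit, $z=(x_1,u)$.* The equation in (17) gives $s^2x_1+u=sd_1-d_2$, which can be negative. Even safety is impossible for large disturbances.

**Example 2.** Consider
$$\dot x_1=\sigma x_1+x_4,\quad\dot x_2=ax_2+x_3+d,\quad\dot x_3=-x_2+ax_3+x_4,\quad\dot x_4=u,$$
with the constraint $x_4\ge-1$. Its zeros are $\sigma$ and $a\pm\mathrm i$. In (5) we have $p_4=0$, $\lambda=-p_1-p_3$ and $y=p_2$. The mode of rate $\sigma$ has $y\equiv0$ and supplies a nonzero envelope exactly when $\sigma\ge0$. The modes of rates $a\pm\mathrm i$ have $y\not\equiv0$, with $|\lambda|$ proportional to $e^{-at}$. Hence
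$$\text{Problem 1 is solvable}\iff\sigma<0\ \text{ or }\ a<\sigma.$$
Thus the plant with zeros $2$ and $1\pm\mathrm i$ admits a universal DRCBF, whereas the plant with zeros $2$ and $3\pm\mathrm i$ does not.

For the two-sided constraint $|x_4|\le1$, the pair $(\bar p,\bar\lambda)=(0,\mathbf 1)$ is an envelope, and an obstruction exists whenever $a\ge0$. From $x(0)=0$, a linear controller that enforces $x_4\ge-1$ for all $\|d\|_\infty\le\mathcal D$ also enforces $x_4\le1$. For $a\ge0$ and large $\mathcal D$, no linear controller therefore achieves safety with a bounded state, even if it is designed for that bound.

## VII. Conclusion

For stabilizable linear systems with affine constraints that hold strictly at the origin, safe stabilization under disturbances of unknown size is possible exactly when the adjoint system has no obstruction. Whenever controllers exist from one initial state for all known bounds, a single smooth feedback works on the whole interior of the nominal region. The construction is an existence proof. It gives neither an efficient synthesis method nor an estimate of the control effort, and the corresponding test for nonlinear plants is left open.

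## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[2] W. Xiao and C. Belta, "High-order control barrier functions," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[3] M. Jankovic, "Robust control barrier functions for constrained stabilization of nonlinear systems," *Automatica*, vol. 96, 2018.

[4] S. Kolathaya and A. D. Ames, "Input-to-state safety with control barrier functions," *IEEE Control Syst. Lett.*, vol. 3, 2019.

[5] M. H. Cohen, P. Ong, and A. D. Ames, "Input-to-state safe backstepping: Robust safety-critical control with unmatched uncertainties," arXiv:2602.03691, 2026.

[6] X. Wang, W. Xiao, and H. Zhang, "Disturbance rejection control barrier functions," arXiv:2508.01601, 2025.

[7] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control of nonlinear systems," *Math. Control Signals Syst.*, vol. 33, 2021.

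[8] J. J. Choi et al., "When are safety filters safe? On minimum phase conditions of control barrier functions," arXiv:2508.07684, 2025.

[9] P. Mestres, S. S. Mousavi, and A. D. Ames, "Dynamical properties of safety filters for linear systems and affine control barrier functions," arXiv:2603.17401, 2026.

[10] P. Mestres, S. S. Mousavi, P. Ong, and A. D. Ames, "Safe stabilizing linear feedback: Necessary and sufficient conditions, optimality, and margins," arXiv:2607.21794, 2026.

[11] P. Trodden, J. M. Maestre, and H. Ishii, "On the limits of robust control under adversarial disturbances," arXiv:2507.03630, 2025.

[12] J. C. Willems, "Almost invariant subspaces: An approach to high gain feedback design, Part I," *IEEE Trans. Autom. Control*, vol. 26, 1981.

[13] H. L. Trentelman, *Almost Invariant Subspaces and High Gain Feedback*, CWI Tract 29, 1986.

[14] A. Saberi, A. A. Stoorvogel, and P. Sannuti, *Internal and External Stabilization of Linear Systems with Constraints*. Birkhäuser, 2012.

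[15] R. F. Brammer, "Controllability in linear autonomous systems with positive controllers," *SIAM J. Control*, vol. 10, 1972.

[16] J.-P. Aubin, H. Frankowska, and C. Olech, "Controllability of convex processes," *SIAM J. Control Optim.*, vol. 24, 1986.

[17] "Termination is decidable for linear constraint loops over the reals," arXiv:2612.11770, 2026.

[18] "On the termination of linear constraint loops," arXiv:2612.20477, 2026.

[19] "The arithmetic of nontermination in linear constraint loops," arXiv:2612.23692, 2026.

[20] J. W. Polderman and J. C. Willems, *Introduction to Mathematical Systems Theory: A Behavioral Approach*. Springer, 1998.

[21] D. V. Widder, *The Laplace Transform*. Princeton Univ. Press, 1941.

[22] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*, 2nd ed. Birkhäuser, 2015.

[23] R. Goebel, A. R. Teel, T. Hu, and Z. Lin, "Conjugate convex Lyapunov functions for dual linear differential inclusions," *IEEE Trans. Autom. Control*, vol. 51, 2006.

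[24] E. D. Sontag and Y. Wang, "On characterizations of the input-to-state stability property," *Syst. Control Lett.*, vol. 24, 1995.

[25] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed. Univ. of California Press, 1951.
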